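# Limits of Mesh Quality Optimization by Volume Parameterization Tracking on Planar Triangular Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luft and Schulz regularize shape optimization by a functional that tracks prescribed cell volumes, and they support this by an existence theorem for diffeomorphisms. We examine what remains when only the nodes of a planar triangular mesh can move. We construct shape-regular, quasi-uniform meshes of a square with $N$ cells whose volumes can be equalized exactly, but only with a maximal aspect ratio of order at least $N/\log^2N$. No equalized mesh exceeds order $N$. If aspect ratios are limited to $K$, with $K$ between a constant and this threshold, the least tracking error on these meshes is of order $K^{-1/2}$, up to a factor $\log K$. The continuous problem for the same data has solutions of bounded distortion. On a second family of shape-regular, quasi-uniform meshes, it is NP-hard to distinguish minimal error $0$ from minimal error at least $N^{-\beta}$, for every fixed $\beta>0$.

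## 1 Introduction

Mesh morphing routines keep the connectivity of a mesh and move its nodes. The resulting mesh is useful if its cells have suitable sizes and are not too thin. Controlling sizes is one scalar condition on a vector field, so one expects enough freedom to remain for controlling aspect ratios as well.

Several methods build on this expectation. Dacorogna and Moser [1] construct diffeomorphisms with prescribed Jacobian determinant and fixed boundary. Luft and Schulz [2, 3] turn this into a tracking problem in pre-shape calculus and use it to regularize shape gradients at small cost. Their existence and consistency theorems are formulated for diffeomorphisms. In variational mesh adaptation, equidistribution of volumes is supplemented by an alignment condition on cell shapes [4]. Burago and Kleiner [5] and McMullen [6] show that some continuous densities are not Jacobians of bi-Lipschitz maps. Dymond and Kaluža [7] strengthen this by a small power of a logarithm.

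The discrete problem has been studied in graph drawing. Ringel [8] and Kleist [9] exhibit triangulations on which some volume assignments are unattainable. Frolov [10] proves that a polygon has only finitely many triangulations with given connectivity and areas. Dobbins, Kleist, Miltzow and Rzążewski [11] prove that exact realizability is $\exists\mathbb R$-complete for plane graphs with general faces and pinned vertices, and for three-dimensional complexes. These results concern exact solvability. They do not measure what an approximate solution costs on a shape-regular mesh.

In this work we bound two such costs from below, for uniform targets and fixed connectivity.

- **Mesh quality.** On one family of meshes, a small tracking error forces almost all cells to degenerate. We determine the trade-off between error and maximal aspect ratio up to a logarithm. In contrast to [5–7], the loss is polynomial, and it occurs although the continuous problem has uniformly bi-Lipschitz solutions.
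- **Running time.** On a second family, reaching the error $N^{-\beta}$ is NP-hard, even when an exact solution with bounded aspect ratios exists.

Both bounds hold for every choice of metric, line search or additional penalty. The meshes are built for this purpose. Their regularity constants are independent of $N$, but large.

The work has two main sections. Section 2 constructs triangulated quadrilaterals whose affine form is nearly fixed by their cell volumes. Describing accordion-like triangulations by rational functions, and examining their ranges, is an idea of Kleist [9]. The use of $2$-adic absolute values for equal-area dissections goes back to Monsky [12]. Section 3 assembles the quadrilaterals into meshes and proves the two bounds.

## 2 Theoretical Aspects of Discrete Parameterization Tracking

### 2.1 Volume Tracking with Fixed Connectivity

The volume tracking problem of [3] leaves the shape pointwise invariant, so it decouples into an inner and an outer problem. We consider the inner problem on $\Omega=[0,1]^2$.

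Let $\mathcal T$ be a triangular mesh of $\Omega$ with $N$ cells. A *morphing* is a homeomorphism $\Phi$ of $\Omega$ that is affine on each cell and fixes $\partial\Omega$ pointwise. We take the initial density $g=1/(N|T|)$ on each cell $T$, and the target $f=1$. The functional of [3] becomes

$$
\mathfrak J(\Phi)=\frac12\int_\Omega\big(g\circ\Phi^{-1}\cdot\det D\Phi^{-1}-1\big)^2dx=\frac1{2N}\sum_T\frac{(1-\alpha_T)^2}{\alpha_T},\qquad \alpha_T=N|\Phi(T)|.\tag{1}
$$

The implementation in [3] replaces $g$ by nodal averages. We use the inverse cell volumes themselves.

The *aspect ratio* of a triangle is $\kappa(T)=\operatorname{diam}(T)^2/|T|$, and we set $\kappa(\Phi)=\max_T\kappa(\Phi(T))$. A mesh is *$\Lambda$-regular* if $\kappa(T)\le\Lambda$ and $\Lambda^{-1}\le N|T|\le\Lambda$ for all cells. We write $\wedge$ for the determinant of two vectors, and $[pqr]$ for the signed area of a triangle.

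We use two known facts about a triangulated disc whose boundary is mapped bijectively, and affinely on each edge, onto the boundary of a convex polygon.

- **(E)** A cellwise affine extension that gives all cells positive signed area is a homeomorphism onto the polygon [13].
- **(T)** If no interior edge has both ends on one side of the polygon, placing each interior node at the mean of its neighbors gives a homeomorphism [14].

### 2.2 Control of Quadrilaterals by Cell Volumes

#### 2.2.1 Preliminaries for Patches and their Forms

A *patch* is an oriented triangulated disc with boundary cycle $(a,b,c,d)$ and no edge $bd$, together with cell weights $w_T>0$ of sum $1$. A *placement* maps its nodes to $\mathbb R^2$ so that all cells have positive signed area. Dividing these areas by their sum $A=\frac12(c-a)\wedge(d-b)$ gives the *volume vector*. The *form* of the placement is

$$
(s,t)=\big([abd],[abc]\big)/A .
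$$

The diagonal lines meet at $(1-s)a+sc=(1-t)b+td$. Hence the form determines the quadrilateral up to affine maps, and strict convexity means $(s,t)\in(0,1)^2$. We measure distances between forms in the maximum norm.

A patch *realizes* a form if some placement with volume vector $w$ has this form. It is *confined to* a set $W$ if all placements with volume vector in some neighborhood of $w$ have their form in $W$. Confinement persists under small changes of the weights.

The winding number of the boundary about a generic point counts the cells covering that point, so it is non-negative. If $s,t\notin[0,1]$, the boundary crosses itself and has a lobe of winding number $-1$. Every placement therefore satisfies

$$
s\notin[0,1]\ \Longrightarrow\ t\in[0,1].\tag{2}
$$

We need two operations. The *transpose* of a patch without an edge $ac$ arises by reversing the orientation and relabeling the corners as $(b,a,d,c)$. This exchanges $s$ and $t$.

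For the second operation, take *breakpoints* $0=x_0<\dots<x_r=1$ with $r\ge2$. The *chain* of patches $G_1,\dots,G_r$ gives $G_k$ the boundary $(p_{k-1},b,p_k,d)$, where $p_0=a$ and $p_r=c$, and multiplies its weights by $x_k-x_{k-1}$. A chain has neither diagonal as an edge.

Consider a placement of a chain, and let $x_k$ denote its cumulative relative areas. Choose affine coordinates with $b=(0,0)$, $d=(0,1)$ and $p_k=(X_k,y_k)$, where $X_k=x_k-s$. If $(s_k,t_k)$ is the form of $G_k$, the line $p_{k-1}p_k$ meets the vertical axis at height $t_k$. Thus

$$
t_k\Big(\frac1{X_{k-1}}-\frac1{X_k}\Big)=\frac{y_{k-1}}{X_{k-1}}-\frac{y_k}{X_k}.
$$

Summation gives

$$
s_k=\frac{s-x_{k-1}}{x_k-x_{k-1}},\qquad t=\sum_k\lambda_k(s)\,t_k,\qquad \lambda_k(s)=s(s-1)\Big(\frac1{s-x_k}-\frac1{s-x_{k-1}}\Big),\tag{3}
$$

with $\sum_k\lambda_k=1$. After cancellation this also holds for $s\in\{0,1\}$. If $s$ equals an inner breakpoint $x_k$, then $t_k=y_k=t_{k+1}$. Conversely, if $s$ is not a breakpoint, the $y_k$ can be chosen successively to produce any values $t_k$.

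The *basic patch* with parameter $\tau\in(0,1)$ has cells $abc$ and $acd$ of weights $\tau$ and $1-\tau$. It realizes exactly the forms with $t=\tau$. An *accordion* with $r$ steps is a chain of basic patches with parameters $\tau_1,\dots,\tau_r$. By (3), it realizes $(s,R(s))$ whenever $s$ is not a breakpoint, where

$$
R(s)=\bar\tau+\sum_{k=1}^{r-1}\frac{\gamma_k}{s-x_k},\qquad \gamma_k=x_k(1-x_k)(\tau_{k+1}-\tau_k),\qquad \bar\tau=\sum_k(x_k-x_{k-1})\tau_k.\tag{4}
$$

If no residue $\gamma_k$ vanishes, every realized form lies on the graph of $R$. For fixed $r$, $\bar\tau=\frac12$ and poles in a compact subset of $(0,1)$, all sufficiently small residues occur.

#### 2.2.2 Adjusting Weights for Uniform Cell Volumes

A triangle can be cut into any odd number of cells of equal area without new nodes on its boundary. To do so, split it repeatedly at an interior point in the ratio $1:1:(j-2)$. We therefore want rational weights with a common $2$-adic absolute value $|\cdot|_2$.

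Call a patch *adjustable at* forms $F_1,\dots,F_m$ if for every $\delta>0$ there is $\rho>0$ with the following property. For all rational forms $F_i'$ with $|F_i'-F_i|<\rho$, and all sufficiently large integers $e$, there are rational weights $w'$ such that

- $|w'-w|<\delta$, and $|w'_T|_2=2^e$ for all cells $T$;
- with the weights $w'$, the patch realizes every $F_i'$.

Transposition preserves adjustability.

**Lemma 1 (Adjustable Patches).**

(a) *An accordion with $r\ge2m+2$ steps is adjustable at $(z_i,R(z_i))$, $1\le i\le m$, if the $z_i$ are distinct and are not breakpoints.*

(b) *Let forms $F_i$ of a chain be related by (3) to forms $F_{ik}$ of its members $G_k$, where no first coordinate of an $F_i$ is a breakpoint. If each $G_k$ is adjustable at $(F_{ik})_i$, then the chain is adjustable at $(F_i)_i$.*

*Proof.* (a) Fix nearby rational forms, and denote them by $(z_i,t_i)$. We parameterize the accordions with $R(z_i)=t_i$ by the inner breakpoints, by $\bar\tau$, and by the residues $\gamma_k$ with $k\notin\{2,4,\dots,2m\}$. The other residues solve a linear system with the invertible Cauchy matrix $((z_i-x_{2l})^{-1})_{i,l}$. So the weights

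$$
(x_k-x_{k-1})\tau_k,\qquad (x_k-x_{k-1})(1-\tau_k)
$$

are rational functions of the parameters, with rational coefficients.

If $\rho$ is small, then near the original real parameters these weights are positive and $\delta$-close to $w$, and no $z_i$ is a breakpoint. Since $\mathbb Q$ is dense in $\mathbb R\times\mathbb Q_2$, it suffices to find $2$-adic parameters at which all weights are defined and have absolute value $2^e$. This is an open condition.

Choose pairwise distinct $x_0=0,x_1,\dots,x_r=1$ in $\mathbb Q_2$ with $x_{2i}=z_i$ for $i\le m$. Let $x_1,x_3,\dots,x_{2m+1}$ have a common absolute value larger than all $|z_i|_2$. Let $\tau_k$ be the rational number $2^{-e}|x_k-x_{k-1}|_2$. For large $e$, all weights have absolute value $2^e$. Moreover $\tau_{2i}=\tau_{2i+1}$, so $\gamma_{2i}=0$.

Now keep the other parameters, set $x_{2i}=z_i-\zeta$, and let $\zeta\to0$ in $\mathbb Q_2\setminus\{0\}$. The Cauchy matrix is $\zeta^{-1}(I+O(\zeta))$, and the right hand side of the system is fixed. Hence the solved residues $\gamma_{2i}$ tend to $0$, and the weights tend to those just described. Every small $\zeta$ gives the required parameters.

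(b) Replace the breakpoints and the second coordinates $t_{ik}$ of the $F_{ik}$ by nearby rationals. Given rational $F_i'=(s_i',t_i')$ close to $F_i$, add the small rational number $t_i'-\sum_k\lambda_k(s_i')t_{ik}$ to every $t_{ik}$. As $\sum_k\lambda_k=1$, this restores (3). Apply the adjustability of $G_k$ with the exponent $e_k$ given by $2^{e_k}|x_k-x_{k-1}|_2=2^e$. ∎

#### 2.2.3 Confinement of Patches to Prescribed Forms

An accordion realizes an unbounded curve of forms. We remove the unwanted parts by inserting small patches that forbid intervals of $s$.

**Lemma 2 (Exclusion of an Interval).** *Let $M>1$ and $\sigma_1,\dots,\sigma_m\notin[0,M]$. There is a patch that is confined to $\{s\notin[1,M]\}$ and adjustable at $(\sigma_i,\theta_i)_i$ for some $\theta_i\in(0,1)$. The statement mirrored by $s\mapsto1-s$ holds as well.*

*Proof.* Put $\sigma_{m+1}=M+1$ and $z_l=l/(m+2)$. Choose $u_l$ with

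$$
(\sigma_l-\tfrac12)(1-u_l^2)>M-\tfrac12 .
$$

We take $u_l=0$ if $\sigma_l>M$, and $u_l$ large if $\sigma_l<0$. For small $\zeta>0$, set $\theta_l=z_l+\zeta u_l$ and

$$
R(z)=\frac12+\sum_{l=1}^{m+1}\frac{\mu_l\,\zeta^2}{\zeta^2-(z-z_l)^2}.
$$

The linear equations $R(\theta_l)=\sigma_l$ determine coefficients $\mu_l$ that tend to $(\sigma_l-\frac12)(1-u_l^2)$ as $\zeta\to0$. The residues are $\pm\mu_l\zeta/2$. So for small $\zeta$, the function $R$ belongs to an accordion with $2m+3$ steps.

We have $R>M$ on the intervals $|z-z_l|<\zeta$, and $R\le\frac12$ outside their closures. As a map of the real projective line to itself, $R$ thus has compact image disjoint from $[1,M]$. Its poles are simple and its residues are non-zero, so this persists under small changes of the weights.

The accordion is therefore confined to $\{t\notin[1,M]\}$. It is adjustable at $(\theta_i,\sigma_i)_i$ by Lemma 1, and we take its transpose. For the mirrored statement, use $1-R$. ∎

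**Lemma 3 (Confinement to Finitely Many Forms).** *Let $F_i=(s_i,t_i)$, $1\le i\le m$, with distinct $s_i\in(0,1)$ and arbitrary $t_i\in\mathbb R$. For every $\varepsilon>0$ there is a chain that is adjustable at $(F_i)_i$ and confined to the $\varepsilon$-neighborhood $W$ of these forms.*

*Proof.* We start from an accordion with $\bar\tau=\frac12$ and inner breakpoints $s_i-\zeta$. The system $R(s_i)=t_i$ for its residues has the matrix $\zeta^{-1}(I+O(\zeta))$, so its solution is admissible for small $\zeta$. Fix such a $\zeta$. Choose disjoint closed intervals $J_i\subset(0,1)$ around the $s_i$ that contain no breakpoint, and over which the graph of $R$ is within $\varepsilon/2$ of $F_i$.

*Inserting patches.* Fix finitely many points $\xi\in(0,1)\setminus\bigcup J_i$ that are not breakpoints. For small $\eta$, the *slots* $[\xi,\xi+\eta]$ are disjoint and avoid the $J_i$ and the breakpoints. Subdividing a step while keeping its parameter does not change $R$. We subdivide outside $\bigcup J_i$, so that each slot is one step and each remaining stretch has at least $2m+2$ steps.

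Replace the basic patch in each slot by any patch that is adjustable at forms $((s_i-\xi)/\eta,\theta_i)_i$ with $\theta_i\in[0,1]$. For $s$ near $\bigcup J_i$, a slot has $\lambda_k(s)=O(\eta)$, and (2) gives $t_k\in[0,1]$. Hence (3) yields

$$
t=R(s)+O(\eta),
$$

with a constant that does not depend on the inserted patches.

At $s=s_i$, insert the values $\theta_i$ of the slots into (3). The resulting $m$ values of $t$ depend affinely on the $m$ original residues, with a matrix within $O(\eta)$ of the invertible one above. A change of these residues by $O(\eta)$ makes the values equal to $t_i$. By Lemma 1, the new chain is adjustable at $(F_i)_i$.

We can therefore fix $\eta$, independently of the inserted patches, so that the following holds. Every placement with volume vector close enough to the weights, and with $s$ close enough to $\bigcup J_i$, has its form in $W$. It remains to exclude the other values of $s$.

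*Excluding a bounded set.* Take two slots, at $\xi<\xi'$, in each component of $(0,1)\setminus\bigcup J_i$. Given $L\ge2$, let $I$ be the closure of the corresponding component of $[-L,L]\setminus\bigcup J_i$. It contains no $s_i$.

By Lemma 2, we can fill the left slot so that it excludes $s\in[\xi+\eta,\max I]$, and the right slot so that it excludes $s\in[\min I,\xi']$. These intervals overlap and cover $I$. A small change of the volume vector moves their endpoints only slightly. The chain is thus confined to

$$
W\cup\{|s|>L-\tfrac12\}.\tag{5}
$$

By (2), it is in particular confined to a set on which $t$ is bounded.

*Excluding the rest.* Repeat the construction with one more slot, at $\xi''$, and fix $\eta$. Apply the previous step to the auxiliary forms $\big(\frac{i}{m+1},\frac{s_i-\xi''}{\eta}\big)$, and put the transpose of the resulting chain into this slot. Its first coordinate is confined to a bounded set. By (3), this confines $s$ to an interval $[-L_0,L_0]$, whatever fills the other slots. Now fill those as before, with $L=L_0+2$. Then (5) leaves only $W$. ∎

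**Theorem 1 (Uniform Patches with Prescribed Forms).** *Let $\mathcal F_1,\dots,\mathcal F_q$ be finite non-empty sets of rational forms in $(0,1)^2$, where the forms in each set have distinct first coordinates. Let $A_1,\dots,A_q>0$ be rational, and let $\varepsilon>0$. Then there are $v>0$ and chains $G_1,\dots,G_q$ such that $G_\nu$ has $A_\nu/v$ cells of equal weight, realizes every form in $\mathcal F_\nu$, and is confined to the $\varepsilon$-neighborhood of $\mathcal F_\nu$.*

*Proof.* Apply Lemma 3 to each $\mathcal F_\nu$. Adjust the weights so that confinement persists, every form in $\mathcal F_\nu$ is realized, and all numbers $A_\nu w_T'$ have the same $2$-adic absolute value. These finitely many rationals are odd multiples of a common rational $v$. Cut each cell into $A_\nu w'_T/v$ cells of equal weight.

Realizing placements extend to the refined patch. Conversely, a placement of the refined patch with nearly uniform volumes restricts to one with volume vector near $w'$. ∎

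**Remark 1 (Standard Filling).** The path $b,p_1,d$ cuts $G_\nu$ into two discs without an edge $bd$. By (T), they can be embedded onto the triangles $abd$ and $bcd$, with $p_1$ at the midpoint of $bd$. This gives a placement for every quadrilateral with $[abd],[bcd]>0$. Each cell occupies a fixed fraction of one of the two triangles. We call this placement the *standard filling*.

## 3 Construction of Model Meshes

Throughout this section, $C$ denotes positive absolute constants.

### 3.1 Loss of Mesh Quality under Volume Tracking

#### 3.1.1 Model Mesh Formulation

Let $n\ge4$ be even. We work on $[0,n]\times[0,n+1]$. Rescaling this rectangle to $\Omega$ preserves the $\alpha_T$ and changes aspect ratios by at most a factor $2$.

Let $Q_{ij}$ be the grid square with corners $a=(i,j)$, $b=(i+1,j)$, $c=(i+1,j+1)$ and $d=(i,j+1)$. Keep the rows $j=0$ and $j=n+1$ fixed, and move the other grid points to

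$$
P^*_{ij}=\Big(i+\tfrac13(-1)^j\min(i,n-i),\ j\Big).\tag{6}
$$

In the left and in the right half, these rows are alternately *long* and *short*, with spacings $\frac43$ and $\frac23$. Each square becomes a trapezoid. For the *inner* squares, those with $1\le j\le n-1$, the trapezoid has area $1$. Its form is $(\frac23,\frac23)$ if the lower row is long, and $(\frac13,\frac13)$ otherwise. The two remaining trapezoids of a column have areas $\frac56$ and $\frac76$.

There are six types of trapezoids. We apply Theorem 1 to their forms and areas, with $\varepsilon=\frac1{12}$. The mesh $\mathcal T_n$ is the *undeformed* grid, in which each square carries the standard filling of its patch. It has $N=n(n+1)/v$ cells and is $\Lambda$-regular with $\Lambda$ independent of $n$.

#### 3.1.2 Trade-Off between Tracking Error and Aspect Ratio

**Theorem 2 (Price of Uniform Cell Volumes).** *The meshes $\mathcal T_n$ have the following properties.*

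(i) *Some morphing has $\mathfrak J=0$.*

(ii) *For every morphing $\Phi$ and every $K\ge2$, the fraction of cells with $\kappa(\Phi(T))\le K$ is at most $CK\big(\mathfrak J(\Phi)+N^{-1/2}\big)$.*

(iii) *Every morphing with $\kappa(\Phi)\le K$ satisfies*

$$
\mathfrak J(\Phi)\ \ge\ \frac1{C\sqrt K\log K}-\frac C{\sqrt N}.
$$

(iv) *For $C\le K\le N$, some morphing has $\kappa(\Phi)\le K$ and $\mathfrak J(\Phi)\le C/\sqrt K$.*

(v) *If maps need not be affine on cells, the integral in (1) vanishes for some $C$-bi-Lipschitz homeomorphism that fixes $\partial\Omega$ pointwise.*

*In particular, every minimizing morphing satisfies $N/(C\log^2N)\le\kappa(\Phi)\le2N$.*

*Proof.* For (i), use the points (6) and a realizing placement in each trapezoid. All cells have area $v$, and (E) shows that the map is a morphing.

*A monotone angle.* Let $\Phi$ be any morphing, and put $P_{ij}=\Phi(i,j)$. Call an inner square *good* if $|\alpha_T-1|<\delta$ for all its cells, and *bad* otherwise. We fix $\delta\le\frac12$ so small that confinement applies to good squares. By (1), the number $B$ of bad squares is at most $Cn^2\mathfrak J(\Phi)$.

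The image of a good square is convex, has area $A\in[\frac12,2]$, and has $s,t\in[\frac14,\frac34]$. The determinants at its corners therefore lie in $[\frac14,3]$. Moreover,

$$
(d-a)\wedge(c-b)=2A(s+t-1),
$$

which is at least $\frac16$ if the lower row is long, and at most $-\frac16$ otherwise.

Fix a row $2\le j\le n-1$, and put

$$
E_i=P_{i+1,j}-P_{ij},\qquad U_i=P_{i,j+1}-P_{ij},\qquad D_i=P_{i,j-1}-P_{ij}.
$$

Let $\omega_i\in(0,2\pi)$ be the counterclockwise angle from $D_i$ to $U_i$. Call the edge $E_i$ good if both adjacent squares are good. Then $U_i,U_{i+1}$ point to the left of $E_i$, and $D_i,D_{i+1}$ point to its right.

On a long row, we have $U_i\wedge U_{i+1}\ge\frac16$ and $D_i\wedge D_{i+1}\le-\frac16$, so $\omega$ increases across a good edge. On a short row, both signs are reversed and $\omega$ decreases. In either case,

$$
\Delta_i:=|\omega_{i+1}-\omega_i|\ \ge\ \frac1{6|U_i||U_{i+1}|}+\frac1{6|D_i||D_{i+1}|}.\tag{7}
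$$

A *run* is a maximal sequence of consecutive good edges in one half of one row. There are at most $2n+2B$ runs. Since $\omega$ is monotone on a run, the $\Delta_i$ of a run sum to at most $2\pi$.

*Proof of (ii).* Suppose that the image of a good square contains a cell of aspect ratio at most $K$. This cell has width at least $1/(C\sqrt K)$ in every direction. The image is convex and has area at most $2$, so its diameter is at most $C\sqrt K$.

If the lower edge of this square is good, (7) gives $\Delta_i\ge1/(CK)$. Each run thus carries at most $CK$ such squares. At most $2B+3n$ squares do not have a good lower edge. Altogether, at most $CK(n+B)$ squares contain a cell of aspect ratio at most $K$. Each square has a bounded number of cells, which gives (ii).

*Proof of (iii).* Put $L=\sqrt{2K}$. Each side of a square is an edge of one of its cells $T$, so its image has length at most $\sqrt{Kv\alpha_T}$. For good squares this is at most $L$, because $v\le1$.

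For a good edge we use the identity

$$
(D_i\wedge U_i)E_i=(E_i\wedge U_i)D_i+(D_i\wedge E_i)U_i .
$$

Together with (7), it gives

$$
|E_i||\sin\omega_i|\le\frac3{|U_i|}+\frac3{|D_i|}\le18L\Delta_i .
$$

We also have $|E_i|\le L$ and $\Delta_i\ge1/(3L^2)$. Hence

$$
|E_i|\big(|\sin\omega_i|+\Delta_i+L^{-2}\big)\le22L\Delta_i .
$$

Between $\omega_i$ and $\omega_{i+1}$ we have $|\sin\omega|\le|\sin\omega_i|+\Delta_i$. By monotonicity, the total length of a run is therefore at most

$$
22L\int_0^{2\pi}\frac{d\omega}{|\sin\omega|+L^{-2}}\le CL\log L .
$$

An edge that is not good borders a bad square $Q$. The sum $\sum_{T\subset Q}(1-\alpha_T)^2/\alpha_T$ is at least $C^{-1}\max(1,\max_{T\subset Q}\alpha_T)$. By (1), all such edges together have length at most $CLn^2\mathfrak J(\Phi)$.

Each of the $n-2$ rows joins the left side of the rectangle to the right side. Consequently,

$$
n(n-2)\le C\big(n+n^2\mathfrak J(\Phi)\big)L\log L ,
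$$

which is (iii). The final assertion of the theorem follows, since a cell of area $1/N$ in $\Omega$ has aspect ratio at most $2N$.

*Proof of (iv).* We interrupt the growing shear in (6) at regular intervals, treating the two halves separately. Call the rows from the lowest to the highest short row *active*. Put $\epsilon_j=1$ on long rows and $\epsilon_j=-1$ on short rows. Leave the inactive rows fixed, and on active rows set

$$
P_{ij}=(i+\epsilon_jX_i,\ j+Y_i).
$$

For an integer $\ell\ge1$, let $(X_i,Y_i)$ repeatedly traverse the following pattern of $2\ell+3$ steps:

$$
(0,0),\ (0,-\tfrac12),\ (\tfrac13,-\tfrac12),\dots,(\tfrac\ell3,-\tfrac12),\ (-\tfrac\ell3,\tfrac12),\ (-\tfrac{\ell-1}3,\tfrac12),\dots,(0,\tfrac12),\ (0,0).
$$

Complete each half by at most one pattern with a smaller $\ell\ge0$, and at most two undeformed columns.

Between two active rows, every step with constant $Y$ gives a trapezoid of the prescribed form and area. There we use a realizing placement. All other squares receive the standard filling, for which we check the areas $[abd]$ and $[bcd]$.

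- Between active rows, the first and last steps give parallelograms of area $1$.
- Between active rows, the middle step has $b-d=(1,0)$, with $a$ one unit lower and $c$ one unit higher. Both areas equal $\frac12$.
- In the two strips bordering the active rows, the active row is short. In the middle step the two areas are $\frac14$ and $\frac\ell3+\frac34$. In all other steps both are at least $\frac16$.

By (E) we obtain a morphing. Its cells have area at least $1/C$ and diameter at most $C\ell$, so $\kappa(\Phi)\le C\ell^2$.

At most $C(n^2/\ell+n)$ squares carry the standard filling. Their total image area equals their number, because all other images have area $1$. Since $(1-\alpha)^2/\alpha\le\alpha+1/\alpha$, we get $\mathfrak J(\Phi)\le C(1/\ell+1/n)$. We choose $\ell$ as a small constant multiple of $\sqrt K$, rounded down.

*Proof of (v).* We use the theorem of [1] in the following form. On a smooth bounded domain, a positive Lipschitz density of mean $1$ is the Jacobian of a $C^1$-diffeomorphism of the closure that fixes the boundary pointwise.

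It follows that a positive cellwise constant density on a triangulated square can be pushed forward to its mean by a bi-Lipschitz map fixing the boundary. To see this, write the points of a cell $T$ with centroid $z$ as $z+r\xi$, where $\xi\in\partial T-z$ and $r\in[0,1]$. A bi-Lipschitz change of $r$ turns the density into any positive Lipschitz function of $r$ with the same mass. Choose one that equals the mean over the square near $r=1$. The new density is Lipschitz and equals its mean near the boundary of the square, so [1] applies on a smooth subdomain.

On the rectangle, the initial density is $v/|T|$. It gives each square the area of its trapezoid as mass. Let $\Psi$ be a piecewise affine map that fixes the vertical grid lines and the boundary, and moves the midpoints of the horizontal edges in rows $1,\dots,n$ vertically by $\frac13$. They move downward in the left half and upward in the right half. Each of these edges sweeps the area $\frac16$, so $|\Psi(Q_{ij})|$ equals the mass of $Q_{ij}$.

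By the preceding argument, each square has a bi-Lipschitz self-map $\Theta$ that fixes its boundary and pushes the initial density to $\det D\Psi$. Then $\Psi\circ\Theta$ pushes it to $1$. The number of different cases is bounded independently of $n$, and hence so is the bi-Lipschitz constant. ∎

By (v), the degeneration is not caused by the roughness of the density. It comes from keeping the edges straight.

### 3.2 Computational Cost of Volume Tracking

We now use patches with several admissible forms to encode discrete choices. Storing information in nodes that slide without changing areas follows [11]. Theorem 1 lets us do this with triangles only, without pinned interior nodes, and stably under volume errors.

**Theorem 3 (Hardness of Approximate Volume Tracking).** *There are absolute constants $\Lambda,\delta>0$ with the following property. For every fixed $\beta>0$, it is NP-hard to distinguish these two cases for $\Lambda$-regular meshes of $\Omega$ with rational nodes.*

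(A) *Some morphing has $\mathfrak J(\Phi)=0$ and $\kappa(\Phi)\le\Lambda$.*

(B) *Every morphing has $\mathfrak J(\Phi)\ge N^{-\beta}$ and a cell with $|\alpha_T-1|\ge\delta$.*

*Proof.* We reduce from planar $3$-colorability, which is NP-complete [15]. Cut the unit squares of a grid along parallel diagonals into triangular *tiles*. Their adjacency graph is a honeycomb.

A planar graph $H$ is a minor of the honeycomb of a $k\times k$ block, with $k$ polynomial in the size of $H$. Such a minor can be computed in polynomial time from a visibility representation [16]. We demand equal colors for adjacent tiles of one branch set, and different colors across one tile edge for each edge of $H$. All other edges carry no condition. We keep the conditions at distance at least $2$ from the boundary of the block, and we fill $[0,n]^2$ with $(n/k)^2$ copies of it.

*The mesh.* Consider a tile with counterclockwise vertices $a_1,a_2,a_3$ and centroid $o$. For a small parameter $u$, and with indices modulo $3$, put

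$$
b_l=\tfrac19a_l+\tfrac49(a_{l+1}+a_{l+2})+u\,(a_{l+2}-a_{l+1}).\tag{8}
$$

The three *kites* $(o,b_{l+1},a_l,b_{l+2})$ have area $\frac19$ and form $(\frac16+\frac92u^2,\ \frac12-\frac32u)$.

Let $pq$ be an interior edge. Denote the parameters of the tiles to its left and right by $u,u'$, and their points (8) next to $pq$ by $b,b'$. The *bridge* $(p,b',q,b)$ has area $\frac19$ and form $(\frac12+\frac12(u-u'),\ \frac12)$. At each boundary edge, a triangle of area $\frac1{18}$ remains.

Label the tiles periodically by $\chi\in\{0,\dots,7\}$, so that tiles sharing a vertex have different labels. A color $z\in\{0,1,2\}$ is encoded by $u=\eta\,5^\chi z$, where the small rational $\eta>0$ is fixed below. For a kite we allow the three forms given by the colors. For a bridge we allow the forms given by the color pairs that satisfy the condition on its edge.

This is a finite list of sets, independent of $H$. We apply Theorem 1 with areas $\frac19$ and $\varepsilon=\eta^2$. We add a dummy patch of area $\frac1{18}$, so that $1/(18v)$ is an integer. Each boundary triangle is cut into a fan of that many equal cells based on the boundary edge. The initial mesh uses $u=0$ and standard fillings, and it is $\Lambda$-regular.

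If $H$ is $3$-colorable, the points (8) and realizing placements give a morphing with $\mathfrak J=0$. Its cells have finitely many shapes, so (A) holds.

*Recovering the colors.* Let $\delta\le\eta^2$ be small enough for confinement to apply. Suppose that a morphing satisfies $|\alpha_T-1|<\delta$ in all kites and bridges inside one copy of the block. Each of them then has area $\frac19+O(\eta^2)$, and a form within $\eta^2$ of an allowed one. The implied constants below do not depend on $\eta$ or on the patches. We keep the names of the nodes for their images.

Consider a tile whose three bridges lie in the block, and let $u_1,u_2,u_3$ be the allowed parameters matching its kites. We have $[o\,b_l\,b_{l+1}]=\frac1{54}+O(\eta^2)$. After an area-preserving affine map, $o=0$ and $b_l=\bar b_l+O(\eta^2)$, where the $\bar b_l$ are fixed vectors with sum $0$ and $\bar b_l\wedge\bar b_{l+1}=\frac1{27}$. The forms of the kites give

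$$
a_l=-3\bar b_l+9u_l(\bar b_{l+1}-\bar b_{l+2})+O(\eta^2),\tag{9}
$$

and therefore

$$
[a_1a_2b_3]=\tfrac1{18}+\tfrac23(u_2-u_1)+O(\eta^2).
$$

The bridge on $a_1a_2$ forces this area to be $\frac1{18}+O(\eta^2)$. As $u_2-u_1\in\eta\mathbb Z$, we get $u_1=u_2$ for small $\eta$, and likewise $u_2=u_3$. So the tile has a color. By (9), its area is $\frac12+O(\eta^2)$, and (8) holds up to $O(\eta^2)$ in barycentric coordinates.

*Checking the conditions.* Take two such tiles $(p,q,r)$ and $(q,p,r')$, with parameters $u,u'$. In coordinates with $p=0$, $q=(1,0)$ and $r=(0,1)$, we have $r'=(1+\sigma,\,-1+O(\eta^2))$ for some $\sigma\in\mathbb R$. By (8), their bridge has

$$
s=\tfrac12+\tfrac12(u-u')+\tfrac\sigma{18}+O\big(\eta^2(1+|\sigma|)\big).
$$

On the other hand, $s$ is within $\eta^2$ of $\frac12+\frac12(\hat u-\hat u')$ for an allowed pair $(\hat u,\hat u')$. Hence

$$
\sigma=9\big((\hat u-u)-(\hat u'-u')\big)+O(\eta^2).\tag{10}
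$$

Now let $pq_0$ carry a condition, and let $q_0,\dots,q_5$ be the neighbors of $p=0$ in cyclic order. Use $q_0,q_1$ as a basis. With $\sigma_j=O(\eta)$ belonging to the edge $pq_j$, we have

$$
q_{j-1}-q_j+q_{j+1}=\sigma_jq_j+O(\eta^2),
$$

and so $q_{j+3}=-q_j+O(\eta)$. Multiply these six relations by $1,0,-1,-1,0,1$ and add them. The left hand sides cancel, which leaves

$$
(\sigma_0+\sigma_3)q_0-(\sigma_2+\sigma_5)q_2=O(\eta^2).
$$

Since $q_2=q_1-q_0+O(\eta)$, we obtain $\sigma_0+\sigma_3=O(\eta^2)$.

By (10), the sum $\sigma_0+\sigma_3$ equals $9\eta\sum\pm5^\chi(\hat z-z)+O(\eta^2)$, taken over four tiles with different labels. For small $\eta$, this integer sum must vanish. Its digits $\hat z-z$ lie in $[-2,2]$, so they all vanish. The colors therefore satisfy the condition on $pq_0$, and $H$ is $3$-colorable. We fix $\eta$ small enough for these conclusions, then the patches, and then $\delta$.

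If $H$ is not $3$-colorable, every copy of the block thus contains a cell with $|\alpha_T-1|\ge\delta$. By (1), $\mathfrak J(\Phi)\ge1/(Ck^2)$. Take $n=k^h$ with a fixed integer $h>1/\beta$, and enlarge $k$ if necessary. Since $N\ge n^2$, this gives (B). The reduction runs in polynomial time. ∎

**Remark 2 (Free Tangential Outer Boundary).** Luft and Schulz also let boundary nodes slide. The proofs of Theorem 2 (ii) and of case (B) do not use the boundary positions. The proof of Theorem 2 (iii) uses only that the rows end on opposite sides. All lower bounds therefore remain valid if boundary nodes may slide along their sides of $\Omega$.

## 4 Conclusion and Outlook

The existence theory for volume parameterization tracking cannot be strengthened to a guarantee of mesh quality on all shape-regular, quasi-uniform triangular meshes. On the meshes $\mathcal T_n$, exact solutions exist, and all of them are as degenerate as possible up to a factor $\log^2N$. Under any fixed bound on aspect ratios, the tracking error stays bounded away from zero as $N$ grows. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method reaches an error below $N^{-\beta}$ on all $\Lambda$-regular meshes that admit a well-shaped exact solution.

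We have not closed the logarithmic gap in Theorem 2. We also do not know whether the same effects occur for nearly equilateral initial meshes, for nodally averaged densities, or for tetrahedral meshes. Our lower bounds rely on fixed connectivity, so it is natural to ask how many edge swaps are needed to avoid them.
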